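# The exact trade-off between recovery time and disturbance margin in per-axis saturated position control of VTOL UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much robustness the saturated position loop of a VTOL UAV must give up to recover quickly from large errors. Each axis is a double integrator with a symmetric input bound. Its *margin* is the supremum of the disturbance amplitudes, relative to that bound, for which it is input-to-state stable. Its *time factor* is the asymptotic ratio of the undisturbed settling time to the minimum time, from distant states near rest. We prove that a margin $\rho\in[2/3,1)$ forces a time factor of at least $(\sqrt{2-\rho}-\sqrt{\rho/2})/\sqrt{1-\rho}$. The bound extends to controllers with memory that must recover whenever the disturbance stops, and a smooth, globally Lipschitz static law attains it. The best margin compatible with time factor one is therefore $2/3$. In contrast, every monotone stabilizer with time factor one, including the quasi time-optimal law, has margin $(\sqrt5-1)/2$. The recovery time and disturbance range of the new law carry over to the rigid-body model, with unconstrained torque and initial attitude errors in a standard sublevel set.

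## I. Introduction

Hierarchical controllers for Vertical Take-Off and Landing Unmanned Aerial Vehicles (VTOL UAVs) compute a desired force from the position errors and then plan an attitude that delivers it. The feedback part of this force is saturated, so that the thrust stays positive and bounded. Wind and attitude errors perturb the position loop, and the cascade is usually analyzed through Input-to-State Stability (ISS) with a restriction on the size of the perturbation. The scheme of Invernizzi, Lovera and Zaccarian [1] obtains this property from nested saturations [2], [3]. These need a time proportional to the initial distance, whereas the minimum time grows as its square root. The conclusions of [1] suggest using the quasi time-optimal stabilizer of [4] instead, and identify its ISS property as the difficulty. We ask how far any such replacement can go.

The same authors later used integral ISS to stabilize a constant position with the quasi time-optimal law [5]. That property handles the decaying attitude perturbation, but does not by itself give a threshold for persistent disturbances. The recent design in [6] achieves global tracking with bounded inputs and nominal robustness, using a filtered saturated linear law. The closest quantitative result is due to Chernousko [7, Ch. 2]: the ideal, discontinuous time-optimal relay for the double integrator converges under all disturbances of a given relative size exactly when that size is below $\phi:=(\sqrt5-1)/2$. The classical way to gain robustness is to brake earlier, along a discounted switching parabola. This is done in proximate time-optimal servomechanisms [8] and in laws that minimize the worst-case reaching time [7], [9].

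We show that Chernousko's constant governs every monotone stabilizer with time factor one, which settles the ISS question raised in [1]. Our main contribution is that this constant can be exceeded, and that discounting is not the best way to trade speed for robustness. We find the exact trade-off over all stabilizers and construct a smooth law that attains it. To our knowledge, neither the bound nor the construction has appeared before. The law brakes on a periodic family of energy shells, which confine the disturbed motion near a nominal one. The effect recalls integral sliding modes [10], but needs no controller state. The analysis rescales large solutions, in the spirit of homogeneous approximations [11] and fluid limits [12].

Sections II and III set up the model and the two performance indices. Section IV states the limitations, and Section V presents the optimal stabilizer and its use on the complete vehicle. Section VI compares it with discounting. The proofs are in Section VII and the Appendix.

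### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the essential supremum of a signal, and $\mathrm{sat}$ for the projection onto $[-1,1]$. The hat map is defined by $\hat\omega y=\omega\times y$, its inverse is $(\cdot)^\vee$, and $\mathrm{skew}(A):=(A-A^T)/2$. Disturbances are measurable and locally bounded, and relations between derivatives hold almost everywhere. The *$\delta$-settling time* of a signal $z$ is the least $t\ge0$ such that $\|z(s)\|\le\delta$ for all $s\ge t$.

## II. Dynamical model and position error dynamics

We use the model of [1] with an unknown force $f_w$:
$$m\ddot p=-mge_3+Rf_c+f_w,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau_c. \tag{1}$$
The torque $\tau_c$ is unconstrained. The force $f_c$ must lie in a cone around $e_3$, possibly a half-line, and satisfy $\|f_c\|\le T_M$. Given a reference $p_d$, set
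$$e_x:=p-p_d,\qquad e_v:=\dot p-\dot p_d,\qquad F:=m(\ddot p_d+ge_3).$$
Then $m\dot e_v=(Rf_c-F)+f_w$.

In [1], each component of the commanded correction to $F$ is saturated at a level $\lambda>0$. The normalized errors $\zeta_i:=\frac m\lambda(e_{x_i},e_{v_i})$ of one axis therefore obey
$$\dot x=v,\qquad \dot v=u+d,\qquad |u|\le1, \tag{2}$$
where $d$ collects the effects of $f_w$ and of the attitude error. We write $z=(x,v)$. Time-optimality always refers to (2), that is, to the per-axis bound $\lambda$.

## III. Control problem: disturbance margin and time factor

A *stabilizer* is a locally Lipschitz map $\beta:\mathbb R^2\to[-1,1]$ such that $u=\beta(z)$ makes the origin of (2) globally asymptotically stable when $d=0$. The loop is *ISS with restriction $D$* if there are $\alpha\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$\|z(t)\|\le\alpha(\|z(0)\|,t)+\gamma(\|d\|_\infty)\qquad\text{whenever }\|d\|_\infty\le D.$$

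Let $T_\beta(z)$ be the 1-settling time of the undisturbed solution from $z$, and let $T^*(z)$ be the minimum time needed to reach the origin. Recall [13] that $T^*$ is continuous and that $T^*(x,0)=2\sqrt{|x|}$. The optimal control is unique, and switches on the curve $x+v|v|/2=0$.

**Definition 1.** The *margin* $\mu(\beta)\in[0,1]$ is the supremum of all $D\ge0$ for which the loop is ISS with restriction $D$. The *time factor* is
$$\kappa(\beta):=\limsup_{|x|\to\infty}\ \sup_{|v|\le1}\frac{T_\beta(x,v)}{2\sqrt{|x|}}\in[1,\infty].$$

Nested saturations have $\kappa=\infty$, because they bound the approach speed. The optimal trade-off will be the function
$$\kappa^*(\rho):=\begin{cases}1,&0\le\rho\le2/3,\\[1mm] \dfrac{\sqrt{2-\rho}-\sqrt{\rho/2}}{\sqrt{1-\rho}},&2/3\le\rho<1,\end{cases} \tag{3}$$
with $\kappa^*(1):=\infty$. In terms of $y=1/(1-\rho)\ge3$, the second expression is $\sqrt{y+1}-\sqrt{(y-1)/2}$. Hence $\kappa^*$ is continuous, and it increases strictly to infinity on $[2/3,1)$.

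## IV. Limits of saturated position stabilizers

### A. Arbitrary controllers

For a given initial state, a *causal controller* is any map from piecewise constant disturbances to measurable inputs $|u|\le1$ such that $u|_{[0,t]}$ depends only on $d|_{[0,t]}$. It may be dynamic, hybrid or time-varying, and it may measure $d$.

**Theorem 1.** *Every stabilizer satisfies $\kappa(\beta)\ge\kappa^*(\mu(\beta))$.*

*More generally, let $D\in(2/3,1)$ and $1\le\kappa<\kappa^*(D)$. There is $X_*>0$ for which the following holds. Suppose that a causal controller starts with $|x(0)|\ge X_*$ and $|v(0)|\le1$, and has the property*

**(R)** *if $|x(t_0)|\ge|x(0)|$, $|v(t_0)|\le1$ and $d=0$ on $[t_0,\infty)$, then $z$ visits the unit disc during $[t_0,\,t_0+2\kappa\sqrt{|x(t_0)|}]$.*

*Then some piecewise constant disturbance with $\|d\|_\infty\le D$ makes $x$ unbounded.*

**Remark 1.** The theorem applies to each axis of any causal controller for (1) that keeps $Rf_c-F$ in $[-\lambda,\lambda]^3$. Property (R) asks for fast recovery each time the disturbance stops. This matters: a controller that only has to be fast when no disturbance has ever acted can switch permanently to a cautious law when it first detects one.

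For long chains of integrators the loss is much larger. In the next statement, $T_\beta$ and $T^*$ are defined as before with $z\in\mathbb R^n$. The constants are not optimized, so the bound is informative only for large $n$.

**Proposition 1.** *Consider $x^{(n)}=\beta(z)+d$, where $z=(x,\dots,x^{(n-1)})$ and $\beta:\mathbb R^n\to[-1,1]$ is locally Lipschitz. Suppose that $T_\beta(z)/T^*(z)\to1$ as $\|z\|\to\infty$. Then, for every $D>6400\,e^{-(n-1)/40}$, some disturbance with $\|d\|_\infty\le D$ produces an unbounded solution.*

### B. Monotone and quasi time-optimal stabilizers

A stabilizer is *monotone* if it is nonincreasing in $x$ and in $v$. Nested saturations and saturated linear laws are monotone. So is
$$\beta(x,v)=-\mathrm{sat}\Big(k_xx+v\max\Big\{\frac{k_x|v|}{2a},\,k_v\Big\}\Big). \tag{4}$$
For $a=1$ this is the quasi time-optimal law of [4] for the double integrator. For $a<1$ it has a discounted switching parabola.

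**Theorem 2.**

1. *For all $k_x,k_v>0$ and $a\in(0,1]$, law (4) is a stabilizer with time factor $\sqrt{(1+a)/(2a)}$. Its margin is the positive root $\rho_a$ of $\rho^2+a\rho=1$.*
2. *Every monotone stabilizer with time factor one has margin exactly $\phi=(\sqrt5-1)/2$.*

## V. A stabilizer attaining the bound

### A. Position stabilizer

By Theorem 2, a law with time factor one and margin $2/3$ cannot be monotone. Fix $\rho\in[2/3,1)$, and set $b:=1-\rho$ and $q:=\rho/(4b)\ge1/2$. Choose three smooth functions on $\mathbb R$:

- $\sigma$ is odd and nondecreasing, with $\sigma'(0)>0$ and $\sigma=1$ on $[1,\infty)$;
- $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$;
- $\psi$ takes values in $[0,1]$, is 1-periodic, vanishes on $P_0:=[0,\rho]+\mathbb Z$ and equals $1$ on $P_1:=[\rho+\frac b3,\rho+\frac{2b}3]+\mathbb Z$.

We start from a law of proximate time-optimal type [8],
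$$\beta_0(x,v):=-\sigma(v+h(x)),\qquad h(x):=\sqrt2\,x\,(1+x^2)^{-1/4},$$
and from the energy-like function
$$V(x,v):=\big(q+\tfrac12\big)v^2+\sqrt{1+(x+qv|v|)^2},\qquad r:=\sqrt V.$$
The proposed stabilizer blends $\beta_0$ with full braking:
$$\beta_\rho:=(1-w)\beta_0-w\,\mathrm{sgn}\,v,\qquad w:=\chi(v^2/r)\,\psi(r). \tag{5}$$

**Theorem 3.** *For each $\rho\in[2/3,1)$, the map $\beta_\rho$ is a $C^\infty$ stabilizer with*
$$\mu(\beta_\rho)=\rho,\qquad \kappa(\beta_\rho)=\kappa^*(\rho).$$
*The undisturbed loop is locally exponentially stable, and $(1+|v|)|\partial_x\beta_\rho|+|\partial_v\beta_\rho|$ is bounded on $\mathbb R^2$. For $\rho=2/3$, moreover, $T_{\beta_\rho}(z)/T^*(z)\to1$ as $\|z\|\to\infty$.*

**Remark 2.** Take $\rho=2/3$. At large scale, the level curves of $V$ in the acceleration region are the trajectories of full acceleration. An undisturbed solution thus runs between two braking shells $r\in P_1$, and loses a negligible fraction of the travel time. A tailwind pushes the solution against the next shell, which removes the excess speed. Under a monotone law with time factor one, the vehicle keeps that speed and overshoots further.

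### B. Complete dynamics

The attitude controller needs two derivatives of the desired force. To compute them without knowing $f_w$, we borrow the two filters and the change of coordinates of [6].

**Assumption 1.** The reference $p_d$ is $C^4$ and the desired yaw angle $\vartheta_d$ is $C^2$. The signals $\dot F$ and $\dot\vartheta_d$ are bounded, and
$$\lambda<\inf_t e_3^TF(t),\qquad \sup_t\|F(t)\|+\sqrt3\,\lambda\le T_M.$$

Fix any $\tau_f>0$ and any $\eta_1(0),\eta_2(0)\in[-1,1]^3$, and define
$$\begin{aligned}&\tau_f\dot\eta_1=u-\eta_1,\qquad \tau_f\dot\eta_2=\eta_1-\eta_2,\qquad u_i=\beta_\rho(x_i,v_i),\\ &x:=\tfrac m\lambda(e_x+2\tau_fe_v)+\tau_f^2\eta_2,\qquad v:=\tfrac m\lambda e_v+\tau_f(\eta_1+\eta_2).\end{aligned} \tag{6}$$
The desired force is $f_d:=F+\lambda\eta_2$. As in [1], [14], the planned attitude $R_p\in\mathrm{SO}(3)$ has its third column along $f_d$ and its second along $f_d\times(\cos\vartheta_d,\sin\vartheta_d,0)$. Let
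$$\omega_p:=(R_p^T\dot R_p)^\vee,\quad R_e:=RR_p^T,\quad e_\omega:=\omega-\omega_p,\quad e_R:=\mathrm{skew}(K_RR_e)^\vee.$$
With the torque law of [1], [15], the inputs are
$$f_c=\|f_d\|e_3,\qquad \tau_c=-R_p^Te_R-K_\omega e_\omega+J\dot\omega_p+\hat\omega_pJ\omega. \tag{7}$$
Here $K_\omega$ and $\mathrm{tr}(K_R)I_3-K_R$ are symmetric positive definite. Let $\ell_R$ be the least eigenvalue of the latter matrix, and set
$$V_R:=\tfrac12e_\omega^TJe_\omega+\tfrac12\mathrm{tr}\big(K_R(I_3-R_e)\big).$$

**Theorem 4.** *Let Assumption 1 hold, and fix $\rho\in[2/3,1)$ and $\ell\in(0,\ell_R)$. All solutions of (1), (6), (7) with $V_R(0)\le\ell$ have the following properties.*

1. *The force constraint is satisfied, $\omega_p$ is bounded, and $(R_e,e_\omega)\to(I_3,0)$ exponentially. The constants do not depend on $f_w$ or on the initial position and velocity.*
2. *For each $D<\rho$ there is $\gamma\in\mathcal K$ such that $\bar f:=\max_i\|f_{w_i}\|_\infty\le D\lambda$ implies $\limsup_{t\to\infty}\|(e_x,e_v)\|\le\gamma(\bar f)$.*
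3. *Fix $\delta>0$. Suppose that $f_w=0$ on $[t_0,\infty)$, and write $\zeta_i(t_0)=(x_0,v_0)$. If $|v_0|\le1$, the $\delta$-settling time of $\zeta_i(t_0+\cdot)$ is at most $(\kappa^*(\rho)+o(1))\,2\sqrt{|x_0|}$. If $\rho=2/3$, it is at most $(1+o(1))\,T^*(x_0,v_0)$ for arbitrary $v_0$. The $o(1)$ terms vanish as $\|(x_0,v_0)\|\to\infty$, uniformly over $t_0$ and over the solutions considered.*

When $V_R(0)=0$, the correction $Rf_c-F$ stays in $[-\lambda,\lambda]^3$. Remark 1 then shows that the constant $\kappa^*(\rho)$ in item 3 is the best one compatible with item 2.

## VI. Numerical comparison with discounted braking

The table lists the time factor that each design needs for a given margin. The entries are evaluations of the formulas in Theorems 2 and 3, not simulations.

| Margin | $\phi$ | $2/3$ | $0.8$ | $0.9$ | $0.95$ |
|---|---|---|---|---|---|
| Law (4) | 1 | 1.049 | 1.269 | 1.694 | 2.318 |
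| Optimum $\kappa^*$ | 1 | 1 | 1.035 | 1.195 | 1.500 |

A margin of $0.8$ thus costs 27% in recovery time with discounting, and 3.5% with (5).

## VII. Proof of the main results

For $b\in(0,1)$, let
$$W_b(x,v):=x+\frac{\max\{v,0\}^2}{2b}.$$
This is the point where a vehicle moving to the right stops under the deceleration $b$.

### A. Proof of Theorem 1

The first lemma turns a repeated overshoot into divergence.

**Lemma 1.** *Let $D\in(0,1)$, $b=1-D$, $d_0\in[0,D]$ and $\varepsilon>0$. Consider a causal controller with $|v(0)|\le1$ and $|x(0)|\ge\max\{1,1/(2b\varepsilon)\}$. Assume that the conditions*
$$|v(t_0)|\le1,\qquad X:=|x(t_0)|\ge|x(0)|,\qquad d=\varsigma d_0\ \text{ on }[t_0,\infty),$$
*where $\varsigma:=-\mathrm{sgn}\,x(t_0)$, always imply $W_b(\varsigma z(t))\ge(1+2\varepsilon)X$ for some $t\ge t_0$. Then some piecewise constant disturbance with $\|d\|_\infty\le D$ makes $x$ unbounded.*

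*Proof.* We describe a round that starts at $x(t_0)=-X$; the other sign is symmetric. Apply $d=d_0$ until $W_b$ first reaches $(1+2\varepsilon)X$. At that instant $v\ge0$, because $W_b$ strictly decreases where $v<0$. Next apply $d=D$ for as long as $v>1$. In this phase
$$\dot W_b=v\big(1+(u+D)/b\big)\ge0.$$
If the phase never ends, $x$ is unbounded. Otherwise it ends with $v\in[0,1]$ and
$$x\ge(1+2\varepsilon)X-\tfrac1{2b}\ge(1+\varepsilon)X,$$
and a new round starts. Each round covers a distance of at least $2$ with $|\dot v|\le2$, so it lasts at least one time unit. By causality, the rounds concatenate into a single disturbance. ∎

For $b\in(0,1/3]$, define the *three-arc motion* from $(-1,0)$ as follows.

- Accelerate at rate $1$ up to the speed $\nu_1=2\sqrt{b/(1+b)}$. At that time, $s_1=\nu_1$, we have $W_b=1$.
- Decelerate at rate $b$ down to the speed $\nu_2=\sqrt{2b/(1-b)}\le\nu_1$. At that time, $s_2=s_1+(\nu_1-\nu_2)/b$, the position is $-\nu_2^2/2$.
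- Decelerate at rate $1$.

The origin is reached at time
$$s_2+\nu_2=\frac{2\sqrt{1+b}-\sqrt{2(1-b)}}{\sqrt b}=2\kappa^*(1-b). \tag{8}$$

**Lemma 2.** *Let $b\in(0,1/3]$. Suppose that a solution of $\dot\xi=\nu$, $|\dot\nu|\le1$ goes from $(-1,0)$ to the origin in time $T$, with $W_b\le1$ throughout. Then $T\ge2\kappa^*(1-b)$.*

*Proof.* Extend the solution by zero after $T$, and let $\xi^*$ be the position along the three-arc motion. From $\dot\nu\le1$ we get $\xi(s_1)\le\xi^*(s_1)$. The constraint gives $\dot\xi\le\sqrt{2b(1-\xi)}$. On $[s_1,s_2]$, the function $\xi^*$ is negative and satisfies this relation with equality. The comparison principle yields $\xi(s_2)\le-\nu_2^2/2$, so $T>s_2$. Integrating backwards from $T$ gives $\xi(s_2)\ge-(T-s_2)^2/2$. Hence $T\ge s_2+\nu_2$. ∎

We now prove the theorem. Let $b=1-D$. We claim that there is $\varepsilon>0$ with the following property for all large $X$. Every undisturbed solution of (2) that starts at $(-X,v_0)$ with $|v_0|\le1$, and visits the unit disc within time $2\kappa\sqrt X$, reaches $W_b\ge(1+2\varepsilon)X$.

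Otherwise, choose counterexamples with $\varepsilon_k\to0$ and $X_k\to\infty$. Divide positions by $X_k$, and divide velocities and times by $\sqrt{X_k}$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution as in Lemma 2 with $T\le2\kappa<2\kappa^*(D)$, which is impossible.

The claim, its mirror image and (R) give the hypothesis of Lemma 1 with $d_0=0$. This proves the second assertion.

If a stabilizer had $\kappa(\beta)<\kappa^*(\mu(\beta))$, then $\mu(\beta)>2/3$. We could choose $D\in(2/3,\mu(\beta))$ and $\kappa$ with $\kappa(\beta)<\kappa<\kappa^*(D)$. Property (R) would hold for large $|x(0)|$, and the resulting unbounded solution would contradict ISS with restriction $D$. ∎

### B. Nominal stability and limit motions

**Lemma 3.** *Let $\beta:\mathbb R^2\to[-1,1]$ be locally Lipschitz. Assume that $x\beta(x,0)<0$ for $x\ne0$, and that $|\beta(x,0)|=1$ for large $|x|$. Assume also that $v(\beta(x,v)-\beta(x,0))\le0$, strictly when $x=0\ne v$. Then $\beta$ is a stabilizer.*

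*Proof.* The function $v^2/2-\int_0^x\beta(y,0)\,dy$ is positive definite, proper and nonincreasing along undisturbed solutions. A solution that keeps it constant satisfies $\ddot x=\beta(x,0)$. Unless it is zero, such a solution crosses $x=0$ with $v\ne0$, where the function strictly decreases. LaSalle's principle concludes the proof. ∎

To cover Theorem 4 as well, we fix $c\ge0$ and study
$$\dot x=v+cd,\qquad \dot v=\beta(x,v)+d. \tag{9}$$
The *rescaling by $L$* of a solution is $s\mapsto(x(Ls)/L^2,\,v(Ls)/L)$. A *$D$-limit* is a locally uniform limit $(\xi,\nu)$ on $[0,\infty)$ of solutions $z_k$ rescaled by $L_k\to\infty$, where $\limsup_k\|d_k\|_\infty\le D$.

If the rescaled initial states are bounded, such a limit exists along a subsequence. Every $D$-limit satisfies $\dot\xi=\nu$ and $|\dot\nu|\le1+D$. While it lies in an open set on which $\beta(L^2\xi,L\nu)\to\pm1$ locally uniformly, it also satisfies $|\dot\nu\mp1|\le D$.

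**Lemma 4.** *Let $\beta$ be a stabilizer and $D\in(0,1)$. Let $N$ be continuous and positive definite, with $N(L^2x,Lv)=L^2N(x,v)$ for $L>0$. Assume that $N$ is nonincreasing along every $D$-limit, and that no $D$-limit keeps it at a positive constant on $[0,\infty)$.*

1. *System (9) is ISS with restriction $D$.*
2. *Let $z_k$ be solutions with $|d_k(t)|\le\bar d(t)$, where $\bar d$ is bounded and tends to zero. Suppose that their initial states, rescaled by $L_k\to\infty$, tend to $\zeta$. If every $0$-limit from $\zeta$ first reaches the origin at time $s_*$, then for each $\delta>0$ the $\delta$-settling time of $z_k$ is $(s_*+o(1))L_k$.*

*Proof.* There is an integer $k\ge2$ with the following property: if $\|d\|_\infty\le D$ and $N(z(0))=L^2$ with $L\ge k$, then $N(z(t))\le(1-1/k)L^2$ for some $t\le kL$. Indeed, counterexamples for all $k$ would give a $D$-limit that starts at $N=1$ and has $N\ge1$ forever.

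Since $|\dot v|\le2$, there is also a constant $C_1$ such that $N(z(t))\le C_1L^2$ on $[0,kL]$. We iterate and sum a geometric series. It follows that every solution with $\|d\|_\infty\le D$ meets $\{N\le k^2\}$ within a time $C_2\sqrt{N(z(0))}$, and then stays in the compact set $\Omega:=\{N\le C_1k^2\}$.

By the converse Lyapunov theorem [16], the undisturbed loop has a smooth, proper, positive definite function $U$ with $\dot U\le-\alpha_0(U)$, for some $\alpha_0\in\mathcal K_\infty$. On $\Omega$, solutions of (9) satisfy $\dot U\le-\alpha_0(U)+C_3|d|$. Hence
$$\limsup_{t\to\infty}U(z(t))\le\alpha_0^{-1}(C_3\|d\|_\infty).$$
For locally Lipschitz systems, such an asymptotic gain together with undisturbed global asymptotic stability implies ISS [17, Thm. 1]. Applying that result to (9), with $d$ saturated at level $D$, proves item 1.

For item 2, move the time origin to $\sqrt{L_k}$. The rescaled initial states still tend to $\zeta$, and now $\|d_k\|_\infty\to0$. Every subsequence has a further subsequence that converges to a $0$-limit from $\zeta$. Thus $\|z_k(sL_k)\|\to\infty$ for $s<s_*$, while $N(z_k(s_*L_k))=o(L_k^2)$. After a further time $o(L_k)$, the solution is in $\Omega$. For large $k$, item 1 then bounds the remaining settling time independently of $k$. ∎

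### C. Proof of Theorem 2

Let $S_a:=\xi+\nu|\nu|/(2a)$. We say that $\beta$ is *of relay type $a$* if $\beta(L^2\xi,L\nu)\to-\mathrm{sgn}\,S_a$ as $L\to\infty$, locally uniformly on $\{S_a\ne0\}$. Law (4) is of relay type $a$, and it is a stabilizer by Lemma 3. We compute both indices for every stabilizer of this type. The limit relations are symmetric, so it suffices to consider $\nu\ge0$.

*Lower bound on the margin.* Let $0<D<\rho_a$ and
$$N:=\frac{\nu^2}{2(1-\rho_a^2)}+|S_a|.$$
Note that $1/a=\rho_a/(1-\rho_a^2)$. Along a $D$-limit with $\nu>0$ there are three cases.

- Where $S_a<0$, we have $\dot\nu\le1+D$, so $\dot N=\nu\big(\dot\nu/(1+\rho_a)-1\big)<0$.
- Where $S_a>0$, we have $\dot\nu\le D-1$, so $\dot N=\nu\big(1+\dot\nu/(1-\rho_a)\big)<0$.
- At almost all times with $S_a=0$, we have $\dot S_a=0$. Hence $\dot\nu=-a$ and $\dot N<0$.

Where $\nu=0$ we have $\dot N=0$. Thus $N$ is nonincreasing, and it is constant only if $\nu\equiv0$. This forces $\xi\equiv0$, since otherwise $|\dot\nu|\ge1-D$. Lemma 4 gives $\mu\ge\rho_a$.

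*Upper bound on the margin.* Let $D\in(\rho_a,1)$. Apply $d\equiv D$ from $(-X,v_0)$ with $|v_0|\le1$, and rescale by $\sqrt X\to\infty$. Every limit has $\dot\nu=1+D$ until $S_a=0$. At that point
$$W_{1-D}=\frac{\frac1{1-D}-\frac1a}{\frac1{1+D}+\frac1a}>1,$$
where the inequality is equivalent to $D^2+aD>1$. Lemma 1 therefore applies with $d_0=D$, a small $\varepsilon$ and a large $|x(0)|$. Hence $\mu=\rho_a$.

*Time factor.* A $0$-limit from $(-1,0)$ has $\dot\nu=1$ until $S_a=0$. While $\nu>0$, the identity $\dot S_a=\nu(1+\dot\nu/a)$ and the bound $a\le1$ show that $|S_a|$ cannot increase. So from then on $S_a=0$ and $\dot\nu=-a$, until the origin is reached at time $\sqrt{2(1+a)/a}$. Item 2 of Lemma 4 completes the proof of item 1.

*Monotone stabilizers.* Since $\rho_1=\phi$, it remains to show that a monotone stabilizer with $\kappa=1$ is of relay type $1$.

Fix $\xi_0\ne0$, and rescale by $L$ the undisturbed solution from $(L^2\xi_0,0)$. Any limit reaches the origin by time $2\sqrt{|\xi_0|}$. By uniqueness of the optimal control, the rescaled solutions converge to the time-optimal motion. On any subinterval of the arc where the optimal input is $+1$, the mean of $\beta$ therefore tends to $1$. So $\beta\ge1-o(1)$ at some instant of that subinterval.

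Now let $S_1(\zeta)<0$. There is a point $\zeta'=(\xi',\nu')\ne0$ with $S_1(\zeta')=0$ whose coordinates both strictly exceed those of $\zeta$. It is the switching point of the optimal motion from $(2\xi',0)$, hence an endpoint of the $+1$ arc of that motion. A short piece of this arc strictly dominates a neighborhood of $\zeta$ in both coordinates. By monotonicity, $\beta(L^2\xi,L\nu)\to1$ uniformly on that neighborhood. The case $S_1(\zeta)>0$ is symmetric. ∎

### D. Proof of Theorem 3

Unlike the laws above, (5) keeps oscillating at large scale. The next lemma shows that it is enough to control $\dot V$ on a periodic family of shells.

**Lemma 5.** *Let $P=I+\mathbb Z$, where $I$ is an interval of length $l\in(0,1)$. Let $V\ge1$ be a Lipschitz function on $[t_1,t_2]$, let $H\ge0$ be integrable, and fix a sign. If $\pm\dot V\le H$ whenever $\sqrt V\in P$, then*
$$\pm\big(V(t_2)-V(t_1)\big)\le\frac1l\int_{t_1}^{t_2}H\,dt+4\sqrt{V(t_1)}+4\sqrt{V(t_2)}.$$

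*Proof.* Let $G(y):=l^{-1}\int_0^y\mathbf 1_P(\sqrt s)\,ds$. A change of variables gives
$$\pm\big(G(V(t_2))-G(V(t_1))\big)=\pm\frac1l\int_{t_1}^{t_2}\mathbf 1_P(\sqrt V)\,\dot V\,dt\le\frac1l\int_{t_1}^{t_2}H\,dt.$$
The function $\Gamma(r):=\int_0^r(l^{-1}\mathbf 1_P(s)-1)\,ds$ is periodic, with $|\Gamma|\le1$. Integration by parts yields
$$|G(r^2)-r^2|=\Big|2r\Gamma(r)-2\int_0^r\Gamma\Big|\le4r,$$
and the claim follows. ∎

*Step 1: regularity and nominal stability.* The map $\beta_\rho$ is odd and takes values in $[-1,1]$. Since $r\ge1$, the weight $w$ vanishes for $|v|\le1$, so $\beta_\rho$ is smooth.

We have $|v|\le r$, $|\partial_xr|\le1/(2r)$ and $|\partial_vr|\le1/(2b)$. It follows that $(1+|v|)|\partial_xw|+|\partial_vw|$ is bounded. The same holds for $\beta_0$, because $h'$ and $hh'$ are bounded and $|v|\le1+|h(x)|$ wherever $\sigma'(v+h(x))\ne0$. This proves the derivative bound.

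Since $v\beta_\rho\le v\beta_0$, Lemma 3 shows that $\beta_\rho$ is a stabilizer. The linearization at the origin is $\ddot x=-\sigma'(0)(\dot x+\sqrt2x)$, which is exponentially stable.

*Step 2: estimates from the shells.* We will apply Lemma 4, for any $c\ge0$, with
$$N(x,v):=\big(q+\tfrac12\big)v^2+\big|x+qv|v|\big|.$$
This function satisfies $N\le V\le N+1$. Since $1+4q=1/b$, we have
$$N=\max\{v^2/2-x,\ W_b\}\qquad\text{for }v\ge0.$$
Along (9) with $v>0$,
$$\dot V=v\big[\dot v-1+(1+\theta)(1+2q\dot v)\big]+\theta cd,\qquad \theta:=\frac{x+qv^2}{\sqrt{1+(x+qv^2)^2}}. \tag{10}$$
The bracket is affine in $\theta\in(-1,1)$, with endpoint values $\dot v-1$ and $1+\dot v/b$.

Fix $D\in[0,\rho)$ and a sequence $z_k$ that defines a $D$-limit. Discarding finitely many terms, we may assume $\sup_k\|d_k\|_\infty<\rho$. Consider intervals $[t_1,t_2]\subset[0,\bar sL_k]$, with $\bar s$ fixed, on which $v>0$. There $r=O(L_k)$, and the error terms below are uniform in the interval.

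Suppose first that $v^2\ge2r$ on the interval. When $r\in P_1$ we have $\dot v=-1+d\le-b$, so (10) gives $\dot V\le c$. By Lemma 5,
$$V(t_2)-V(t_1)\le O(L_k). \tag{11}$$

Suppose next that $\beta_0=1$ on the interval. When $r\in P_0$ we have $\dot v=1+d\ge0$, so (10) gives $\dot V\ge-\|d_k\|_\infty v-c$. By Lemma 5,
$$V(t_2)-V(t_1)\ge-\frac{\|d_k\|_\infty}{\rho}\int_{t_1}^{t_2}v\,dt-O(L_k). \tag{12}$$

*Step 3: properties of $D$-limits.* Let
$$A:=\{\nu>0,\ S_1<0\},\qquad B:=\{\nu>0,\ S_1>0\}.$$
The difference $h(x)-\sqrt{2|x|}\,\mathrm{sgn}\,x$ is bounded. Hence, on compact subsets of $\{S_1\ne0\}$, we have $\beta_0(L^2\xi,L\nu)=-\mathrm{sgn}\,S_1$ for all large $L$. We prove three facts; their mirror images follow by oddness.

(a) *In $B$, $\dot\nu\le-1+D$.* Indeed, both terms blended in (5) equal $-1$ there.

(b) *$N$ is nonincreasing.* On a compact time interval with $\nu>0$, the approximating solutions satisfy $v^2\ge2r$ for large $k$. Divide (11) by $L_k^2$ and pass to the limit. At times with $\nu=0$, we have $\dot N=0$.

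(c) *The limit cannot rest at a point $(\xi_0,0)$ with $\xi_0\ne0$ during an interval $[s',s'']$ of positive length.* Suppose that it does, with $\xi_0<0$. Then there is $c_0>0$ such that, for large $k$, on $[s'L_k,s''L_k]$,
$$\beta_0=1,\qquad x+qv|v|<0,\qquad r\ge c_0^2L_k,\qquad v=o(L_k).$$

Whenever $v\le c_0\sqrt{L_k}$, we have $\beta_\rho=1$. For $v<0$ this holds because both blended terms equal $1$, and for $v\ge0$ because $w=0$. At such times $\dot v\ge b$. Hence $v\ge c_0\sqrt{L_k}$ on $[t_1,s''L_k]$, for some $t_1=s'L_k+o(L_k)$.

On this interval, let $y(t):=\int_{t_1}^tv$. Then $V=v^2/2-x+O(1)$ and $x(t)-x(t_1)=y(t)+O(L_k)$. Estimate (12) gives
$$\frac{v(t)^2}2\ge\Big(1-\frac{\|d_k\|_\infty}\rho\Big)y(t)-O(L_k).$$
Because $L_k\le v^2/c_0^2$, we obtain $\dot y^2=v^2\ge c_1y$, with $c_1>0$ independent of $k$. Since $y>0$ after $t_1$, it follows that $y(t)\ge c_1(t-t_1)^2/4$. At $t=s''L_k$ this contradicts $v=o(L_k)$, which proves (c).

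*Step 4: the margin.* Suppose that a $D$-limit has $N\equiv N_0>0$. By (c) and symmetry, we may assume that $\nu>0$ at some time. The upper half of the level set is the graph
$$\nu=\min\Big\{\sqrt{2(N_0+\xi)},\ \sqrt{2b(N_0-\xi)}\Big\}, \tag{13}$$
which is positive for $|\xi|<N_0$. Since $\dot\xi=\nu$, the limit enters $\{\xi>0,\nu>0\}\subset B$. There $N=W_b$, and (a) gives
$$\dot N\le\nu\big(1-(1-D)/b\big)<0,$$
a contradiction. Lemma 4 thus applies for every $D\in(0,\rho)$, and $\mu(\beta_\rho)\ge\rho$.

*Step 5: the settling time.* Consider a $0$-limit, so that $|\dot\nu|\le1$. Its motion is determined by three rules and their mirror images.

- In $A$, the function $N$ is constant, by (b) and (12).
- Once $S_1\ge0$ and $\nu>0$, we have $\dot\nu=-1$ until $\nu=0$. Indeed, $\dot S_1=\nu(1+\dot\nu)$ is nonnegative, and it vanishes in $B$ by (a).
- From a point $(-X,0)$ with $X>0$, the limit leaves at once along (13) with $N_0=X$. It cannot enter $\nu<0$, by the mirror image of (a), and it cannot rest, by (c).

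Starting from $(-1,0)$, the limit follows (13) until $S_1=0$ and then brakes fully. This is the three-arc motion. By (8) and Lemma 4, $\kappa(\beta_\rho)=\kappa^*(\rho)$. Theorem 1 and the strict monotonicity of $\kappa^*$ then give $\mu(\beta_\rho)=\rho$.

If $\rho=2/3$, then $q=1/2$ and $N=\nu^2/2-\xi$ throughout $A$. Hence $\dot\nu=1$ in $A$, and every $0$-limit is the time-optimal motion from its initial state. Given $\|z_k\|\to\infty$, apply Lemma 4 with $L_k=T^*(z_k)$, along subsequences on which the rescaled initial states converge. This proves the last assertion. ∎

### E. Proof of Theorem 4

*Item 1.* The filters keep $\eta_1$ and $\eta_2$ in $[-1,1]^3$. By Assumption 1, $f_d$ stays in a compact subset of $\{f:\ e_3^Tf>0,\ \|f\|\le T_M\}$, so the force constraint holds. On this set, $R_p$ is a smooth function of $(f_d,\vartheta_d)$, periodic in $\vartheta_d$. Since $\dot f_d$ is uniformly bounded, so is $\omega_p$. Also, $\tau_f^2\ddot\eta_2=u-2\eta_1+\eta_2$, so $\dot\omega_p$ is computed without $f_w$.

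Put $y:=R_p^Te_R$. As in [1], the attitude errors satisfy
$$\dot R_e=R\hat e_\omega R_p^T,\qquad J\dot e_\omega=-y-K_\omega e_\omega-\hat e_\omega J\omega,\qquad \dot V_R=-e_\omega^TK_\omega e_\omega.$$
The compact set $\{V_R\le\ell\}$ is therefore invariant, and solutions are complete.

Below the level $\ell_R$, the only critical point of the trace term in $V_R$ is its nondegenerate minimum $I_3$ [1]. So on the invariant set $V_R$ is bounded above and below by positive multiples of $\|y\|^2+\|e_\omega\|^2$. There we also have $\|\dot y\|\le C(\|y\|+\|e_\omega\|)$ and $\|J\dot e_\omega+y\|\le C\|e_\omega\|$. Consequently
$$\tfrac d{dt}\big(y^TJe_\omega\big)\le-\tfrac12\|y\|^2+C'\|e_\omega\|^2.$$
For small $\varepsilon>0$, the function $V_R+\varepsilon y^TJe_\omega$ is comparable to $V_R$ and decays exponentially, with uniform constants.

*Item 2.* Since $Rf_c=R_ef_d$, we have
$$m\dot e_v=\lambda(\eta_2+d),\qquad d:=\big((R_e-I_3)f_d+f_w\big)/\lambda.$$
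Differentiating (6) gives
$$\dot x_i=v_i+2\tau_fd_i,\qquad \dot v_i=\beta_\rho(x_i,v_i)+d_i.$$
This is (9) with $c=2\tau_f$, and $\limsup_{t\to\infty}|d_i|\le\bar f/\lambda\le D$ by item 1. By Step 4, the system is ISS with any restriction in $(D,\rho)$. Hence $(x_i,v_i)$ is ultimately bounded by a class-$\mathcal K$ function of $\bar f$. The same holds for the filter states, because $\beta_\rho$ is globally Lipschitz and vanishes at zero. Inverting the linear relations in (6) proves item 2.

*Item 3.* After $t_0$, item 1 gives $|d_i(t)|\le Ce^{-(t-t_0)/C}$ with a uniform constant $C$. Take any sequence of solutions and times $t_0$ with $L:=T^*(\zeta_i(t_0))\to\infty$. By (6), $(x_i,v_i)(t_0)$ differs from $\zeta_i(t_0)$ by $O(L)$ in position and by $O(1)$ in velocity. The two states thus have the same rescaled limits.

Lemma 4 and Step 5 give the stated bounds for the $\delta'$-settling time of $(x_i,v_i)$, for every $\delta'>0$. After a further fixed time, the $i$th filter states are $O(\delta')$. Choosing $\delta'$ small enough and inverting (6) completes the proof. ∎

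## VIII. Conclusions

We have found the exact relation between recovery time and disturbance margin for a per-axis saturated position loop. The quasi time-optimal law suggested in [1] has margin $(\sqrt5-1)/2$, as does every monotone stabilizer with time factor one. A smooth non-monotone law reaches $2/3$, and larger margins cost exactly the factor (3).

The time estimates are asymptotic, and their lower-order terms have not been quantified. For margins above $2/3$, they concern initial states near rest. The trade-off for arbitrary initial velocities remains open in that range, as does the trade-off when the three axes share the full thrust bound.

## Appendix

### Proof of Proposition 1

For the chain, $T^*$ is continuous, and the optimal control is unique and bang-bang with at most $n-1$ switchings [13]. Rescaling by $L$ now divides time by $L$ and $x^{(i)}$ by $L^{n-i}$.

It suffices to show the following: from every $z$ with $L=T^*(z)$ large, some disturbance bounded by $D$ achieves $T^*\ge2L$ at a time in $[L/400,L]$. Iterating this step gives an unbounded solution.

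Suppose that this fails for states $z_k$ with $L_k=T^*(z_k)\to\infty$. Along a subsequence, the rescaled states tend to some $\zeta$ with $T^*(\zeta)=1$. Let $u^*$ be its optimal control, extended by zero. By uniqueness, the rescaled undisturbed solutions converge to the optimal motion.

Split $[0,1]$ into $400$ equal intervals. One of them, $I=[s-1/400,s]$, has $j\le(n-1)/400$ switchings in its interior. In rescaled time, apply $d=-Du^*$ on $I$ and $d=0$ elsewhere. A limit of the disturbed solutions has total input $u^*$ before $I$, and $u-Du^*$ on $I$, for some $|u|\le1$. By assumption it has $T^*\le2$ at time $s$, so some input $|\tilde u|\le1$ brings it to the origin at time $s+2$.

Two inputs that steer $\zeta$ to the origin at the same time have equal integrals against every polynomial $Q$ of degree less than $n$. If $Qu^*\ge0$ on $I$, it follows that
$$D\int_I|Q|\le\int_IQ\,(u^*-u+Du^*)=\int_s^{s+2}Q\,(\tilde u-u^*)\le4\max_{[s,s+2]}|Q|. \tag{14}$$

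Take $Q(t)=\pm\Pi(t)\,\mathcal T_{n-1-j}(1+s-t)$. Here $\Pi$ is monic with the $j$ switchings as its roots, $\mathcal T_i$ is the Chebyshev polynomial of degree $i$, and the sign makes $Qu^*\ge0$ on $I$. On $[s,s+2]$ we have $|Q|\le3^j$.

On the left half of $I$, the inequality $\mathcal T_i(1+y)\ge\frac12(1+\sqrt{2y})^i$ shows that the Chebyshev factor is at least $\frac12\,1.05^{\,n-1-j}$. By the Korkine–Zolotarev inequality [18], a monic polynomial of degree $j$ has $L^1$ norm at least $4(l/4)^{j+1}$ on an interval of length $l$. Using this with $l=1/800$ in (14), we obtain
$$D\le6400\cdot10080^{\,j}\cdot1.05^{-(n-1)}\le6400\,e^{-(n-1)/40},$$
a contradiction. ∎
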